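\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CP}{\textsf{Closest Pair}}
\newcommand{\reals}{\mathbb{R}}

\title{High-Dimensional Closest Pair under $L_\infty$\\
       from Dominance Product and Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $DP(n,d)$ be the time needed to compute the dominance product of $n$ points
in $\reals^d$, deterministically, on a real RAM. Gold and Sharir showed that,
when $d=n^r$ for a fixed $r>0$, an $L_\infty$ closest pair among $n$ points in
$\reals^d$ can be found deterministically in $O(DP(n,d)\log n)$ time. Their
proof combines selection in sorted matrices with a simultaneous binary search,
steered by weighted medians, over $d$ such matrices.

We give a short, self-contained proof of the same bound. Apart from the
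dominance product, it uses only sorting and binary search. It rests on the fact
that every other element of a sorted list can be deleted, and later restored,
at the price of a single decision test. We also give a one-paragraph proof of
their randomized $O(DP(n,d))$ expected time bound, which runs the decision
procedure just once.
\end{abstract}

\noindent\textbf{Keywords:} Closest Pair, Dominance Product, Searching in $X+Y$.

\section{Introduction}

The closest pair problem is as old as computational geometry itself. For $n$
points in a fixed dimension $d$, Bentley and Shamos~\cite{BS} solved it in
$O(n\log n)$ time, and Rabin~\cite{Rabin} solved it in $O(n)$ expected time with
the help of the floor function. These bounds hide factors exponential in $d$.
When $d$ is a power of $n$, the bound to beat is the $O(n^2d)$ cost of examining
all pairs. This note concerns that regime, under the metric
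$\|p-q\|_\infty=\max_k |p[k]-q[k]|$. Two problems are involved.

\begin{description}
\item[$L_\infty$ \CP:] Given $p_1,\ldots,p_n\in\reals^d$, find indices $i\ne j$
that minimize $\|p_i-p_j\|_\infty$.
\item[\textsf{Dominance Product}:] Given $p_1,\ldots,p_n\in\reals^d$, output the
$n\times n$ matrix $D$ whose entry $D[i,j]$ counts the coordinates $k$ with
$p_i[k]\le p_j[k]$.
\end{description}

For $d=n$, Matou\v{s}ek~\cite{Mat} computed the dominance product in
$O(n^{(3+\omega)/2})$ time, where $\omega$ is the matrix multiplication exponent.
Indyk \emph{et al.}~\cite{ILLP} obtained the same exponent for $L_\infty$ \CP{},
with an extra factor logarithmic in the diameter of the input.

The work closest to ours is that of Gold and Sharir~\cite{GS}, who removed the
dependence on the diameter. They observed that a dominance product compares the
closest distance with any given threshold, and proved that $O(\log n)$ such
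comparisons suffice. The second step is the harder one, because the answer must
be located among $n^2d$ coordinate differences, far too many to write down. They
arrange these differences in $d$ sorted matrices and keep a range of ranks for
each matrix. In every round they run the selection algorithm of Frederickson and
Johnson~\cite{FJ82} in each matrix, and test a weighted median of the $d$
results. Their randomized bound comes from Chan's optimization
technique~\cite{Chan}.

\subsection{Preliminaries}

We work on a real RAM, with $n\ge2$, and we allow input points to coincide. We
write $DP(n,d)$ for the worst-case running time of an arbitrary deterministic
algorithm for the dominance product. That algorithm is used as a black box. All
we need to know about it is that it reads its input and writes its output, so
$DP(n,d)=\Omega(nd+n^2)$. The closest distance is denoted by $\delta_0$. For
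lists $X$ and $Y$ of reals, $X+Y$ is the multiset of the $|X|\cdot|Y|$ sums
$x+y$, one for each pair of positions.

\subsection{Our Results}

We reprove the main theorem of~\cite{GS} and its randomized companion
(Theorems~1 and~2 there).

\begin{theorem}\label{thm:det}
$L_\infty$ \CP{} has a deterministic algorithm with running time
$O(DP(n,d)\log(nd))$. For $d=n^r$, with any fixed $r>0$, this is
$O(DP(n,d)\log n)$.
\end{theorem}

\begin{theorem}\label{thm:rand}
$L_\infty$ \CP{} has a randomized algorithm that is always correct and has
expected running time $O(DP(n,d))$.
\end{theorem}

The decision procedure (Theorem~\ref{thm:list}) is the one of Gold and Sharir,
with strict inequalities. What changes is the search. We pool all the
coordinates into one sorted list and run the short recursion of
Lemma~\ref{lem:thin}. The search keeps one interval of values. It computes no
ranks, assigns no weights, and calls no selection algorithm, not even
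linear-time median finding. No result from the literature is invoked, other than
sorting in $O(m\log m)$ time.

It is well known that $X+Y$ can be searched with logarithmically many tests, and
the conclusion of Lemma~\ref{lem:thin} also follows from earlier methods. Johnson
and Mizoguchi~\cite{JM} keep a range in every row and use weighted medians.
Frederickson and Johnson~\cite{FJ83,FJ84} keep a family of submatrices, which they
split and then prune by selecting among their corner entries. Mirzaian and
Arjomandi~\cite{MA} recurse on every other row and column, and carry two
bracketing ranks through the recursion. We borrow the recursion on alternate
elements from the last of these, and the alternation of refinement with median
tests from Frederickson and Johnson. Our contribution is an arrangement of these
ideas in which the bookkeeping disappears and the analysis comes down to one
inequality.

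The algorithm for Theorem~\ref{thm:rand} follows Rabin's plan of sampling and
then filtering~\cite{Rabin}, in the form with $n$ random pairs described by
Lipton~\cite{Lipton}. Its analysis is the simplest case of a standard sampling
argument; see~\cite{GW}.

\section{$L_\infty$ Closest Pair}

We begin with the decision procedure.

\begin{theorem}\label{thm:list}
For any real $\delta$, the pairs $i<j$ with $\|p_i-p_j\|_\infty<\delta$ can be
listed in $O(DP(n,d))$ time.
\end{theorem}

\begin{proof}
Put $p_{n+i}=p_i+(\delta,\ldots,\delta)$ for $i=1,\ldots,n$, and let $D$ be the
dominance product of $p_1,\ldots,p_{2n}$. The entry $D[n+i,j]$ vanishes exactly
when $p_j[k]-p_i[k]<\delta$ for all $k$. Therefore
\[
\|p_i-p_j\|_\infty<\delta \quad\Longleftrightarrow\quad D[n+i,j]=D[n+j,i]=0,
\]
and a scan of $D$ gives the list. Having $2n$ points costs only a constant
factor: split them into at most six groups of size at most $\lfloor n/2\rfloor$,
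and run the $n$-point algorithm on every two groups, padding with repeated points.
\end{proof}

\subsection{Solving the Optimization Problem}

\paragraph{Deterministic algorithm.}
We maintain two bounds $a\le\delta_0<b$, initially $a=-\infty$ and $b=+\infty$.
A number is \emph{live} if it lies strictly between $a$ and $b$. To \emph{test} a
live number $\delta$, we apply Theorem~\ref{thm:list}. If some pair is listed,
then $\delta_0<\delta$ and we set $b:=\delta$; otherwise we set $a:=\delta$.
Either $\delta$ and everything above it, or $\delta$ and everything below it,
ceases to be live. So testing a median of a multiset of live numbers leaves at
most half of them live, even if there are ties.

\begin{lemma}\label{lem:thin}
Let $X$ and $Y$ be sorted lists of total length $m$. With $O(\log m)$ tests and
$O(m\log m)$ additional time, we can ensure that at most $m$ sums of $X+Y$ are
live, and output the live sums in sorted order.
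\end{lemma}

\begin{proof}
If either list is empty there is nothing to do. By symmetry, assume that
$|X|\ge|Y|$. Let $X'$ consist of the second, fourth, sixth, \ldots\ elements of
$X$, and recurse on $X'$ and $Y$. Afterwards, at most $|X|/2+|Y|$ sums of $X'+Y$
are live.

Now restore the rest of $X$. For a fixed $y$ in $Y$, the elements $x$ with $x+y$
live occupy consecutive positions of $X$. Among consecutive positions, the odd
ones outnumber the even ones by at most one. Summing over $y$, the number of live
sums of $X+Y$ is at most
\[
2\bigl(|X|/2+|Y|\bigr)+|Y| \;=\; |X|+3|Y| \;\le\; 2m .
\]
List them, using two binary searches in $X$ for each $y$, and sort them. If there
are any, test their median. At most $m$ remain live, as required.

This takes at most one test and $O(m\log m)$ additional time, plus a recursive
call on lists of total length at most $|X|/2+|Y|\le 3m/4$. Hence the recursion
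has depth $O(\log m)$, and the additional time sums to $O(m\log m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $X$ be the sorted list of all $nd$ numbers $p_i[k]$, and let $Y$ be the sorted
list of their negatives. The distance between any two input points is a
difference of two coordinates, so it occurs in $X+Y$. Apply Lemma~\ref{lem:thin},
and run a binary search on the at most $2nd$ sums that it outputs, testing the
median of the live ones until none is left.

Throughout, keep one pair of points at distance less than $b$. Any pair will do at
the start, and each test that lowers $b$ supplies a new one. At the end, the
distance of this pair occurs in $X+Y$, so it is not live. Being less than $b$, it
is at most $a\le\delta_0$. The pair is therefore a closest pair.

We have made $O(\log(nd))$ tests, each in $O(DP(n,d))$ time, and have spent
$O(nd\log(nd))$ additional time. Since $nd=O(DP(n,d))$, the total is
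$O(DP(n,d)\log(nd))$.
\end{proof}

\paragraph{Randomized algorithm.}
The time of one dominance product is enough to compute $n$ distances directly.
This makes any search unnecessary.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Draw $n$ of the $\binom n2$ pairs, uniformly and independently, and let $\delta$
be the smallest of their distances. List the pairs at distance less than $\delta$
by Theorem~\ref{thm:list}, and compute their distances as well. The best of the
drawn and listed pairs is a closest pair. To bound the length of the list, imagine
one more independent draw. At most one of the $n+1$ draws has a strictly smaller
distance than all the others. By symmetry, the extra draw is thus on the list with
probability at most $1/(n+1)$, so the expected length of the list is at most
$\binom n2/(n+1)<n/2$. Each distance takes $O(d)$ time, and the expected total is
$O(DP(n,d)+nd)=O(DP(n,d))$.
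\end{proof}

\end{document}
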